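# Coherent oscillations that preserve balance in a mean-field neural network with two in-degree classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fokker–Planck mean field of di Volo et al. for sparse inhibitory networks of quadratic integrate-and-fire (QIF) neurons. Its known collective oscillations drift away from the balanced regime as the in-degree $K$ grows. We prove that this can be avoided. For every current $i_0>0$ and coupling $g_0>0$ we construct an in-degree distribution with two narrow peaks, $O(\sqrt K)$ apart, that supports a periodic solution at large $K$. The period has a finite positive limit, and the firing rate stays within $O(K^{-1/2})$ of its balanced value at all times. The phase coherence can nevertheless be arbitrarily close to one. The order $K^{-1/2}$ is optimal. For infinite $K$ and in the limit of sharp, well separated peaks, the oscillations appear when the less connected class emits one fifth of the spikes. We prove linear stability near this onset, for large $i_0/g_0^2$, small nonzero Lorentzian peak width and large $K$.

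**Strong recurrent inhibition pins the firing rate of a balanced network, so a collective rhythm seems to require a loss of balance. We show, at the mean-field level, that it does not. A small group of weakly connected neurons can oscillate in antiphase with the others, so that the two modulations cancel in the population rate. Most membrane potentials then move together while the output of the network is asymptotically constant. The endogenous fluctuations select the amplitude of this motion.**

## I. Introduction

In a balanced network, input currents of order $\sqrt K$ cancel up to a remainder of order one [2]. Sparse inhibitory networks can also generate collective oscillations (COs) [3], for QIF neurons even with instantaneous synapses [4]. Di Volo, Segneri, Goldobin, Politi and Torcini [1] reproduced these COs with a self-consistent Fokker–Planck equation (FPE). In homogeneous networks they found that the frequency and the mean firing rate both grow roughly as $K^{1/4}$, so that balance is lost. They also found that in-degree heterogeneity suppresses the COs, and they associated COs with fluctuation-driven firing.

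Related studies give a similar picture. Departures from balance were reported for COs of excitatory–inhibitory networks [5]. Broad in-degree distributions destroy COs in inhibitory networks of type-I neurons [6]. Shot-noise theories produce further COs at small $K$ [7]. Collective dynamics that survives the large-size limit has been seen numerically in massively coupled networks [8]. We know of no periodic solution of the sparse mean field that remains balanced as $K\to\infty$.

Here we construct such solutions and show that their coherence can approach its maximal value. Heterogeneity creates them, and they can be stable in the mean-driven regime. The closest precedents are the noise-induced Hopf bifurcation of globally coupled QIF neurons, which is subcritical [9], and the study of bimodal excitabilities in [10]. Both concern finite coupling.

We borrow three ideas. Motion at constant output is the zero dynamics of control theory [11]. Our change of variables uses the Möbius structure of the QIF equation [12]. Our moment equations are a version of the pseudocumulant hierarchy [13].

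Section II defines the model and states the results. Section III treats the response of a single class. Section IV constructs the COs at $K=\infty$, and Section V continues them to finite $K$. Section VI lists open problems. The Appendices contain a relaxation estimate and the computation that fixes the direction of the bifurcation.

## II. Methods

### A. The mean-field model

Each neuron obeys $\dot V=V^2+i_0\sqrt K$ between inhibitory kicks of size $g_0/\sqrt K$, and is reset from $+\infty$ to $-\infty$. A fraction $p_j$ of the neurons ($j=1,2$) has Lorentzian in-degrees with median $K-y_j\sqrt K$ and half-width $\Delta_0\sqrt K$. Here $y_1=0$ and $y_2=y>0$. Let $\nu(t)$ be the population rate, and set

$$\kappa=K^{-1/2},\qquad a(t)=\sqrt K\,[i_0-g_0\nu(t)].$$

Write $V=\tan(\theta/2)$, $Z=1+\cos\theta$ and $\mathcal DR=\partial_\theta(ZR)$. Applied to each class, the FPE of [1] reads

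$$\partial_tR_j=\mathcal L(A_j,D_j)R_j,\qquad \mathcal L(A,D)=-2\partial_\theta-(A-1)\mathcal D+D\mathcal D^2, \tag{1}$$

$$A_j=a+(y_j+i\Delta_0)(i_0-\kappa a),\qquad D_j=\tfrac{g_0}{2}\,[1-\kappa(y_j+i\Delta_0)](i_0-\kappa a). \tag{2}$$

Each $R_j$ has unit mass. The moments

$$m_k=\lim_{\eta\downarrow0}\int R\,\tan^k\frac{\theta+i\eta}{2}\,d\theta \tag{3}$$

are continuous functionals on $H^{k+1}$, and the rate of class $j$ is $\nu_j=\operatorname{Im}m_1/\pi$. The system is closed by

$$g_0\mathcal N-i_0+\kappa a=0,\qquad \mathcal N=p_1\nu_1+p_2\nu_2 . \tag{4}$$

For $\Delta_0=0$ there are just two in-degrees, each $R_j$ is a probability density, and $\nu_j=2R_j(\pi)$. For $\Delta_0>0$ the coefficients $z_m=\int R_je^{im\theta}d\theta$, $m\ge0$, obey the hierarchy obtained in [1] from the residue theorem. We take that hierarchy as the definition of the model. Population averages then refer to the real density with these coefficients.

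The equations remain meaningful at $\kappa=0$. There the rate is constant and $a(t)$ acts as a Lagrange multiplier.

### B. Indicators

A family of solutions is *balanced* if $a(t)$ is bounded uniformly in $t$ and $K$. Since $V$ has infinite variance in the mean field, we measure coherence with the phase $\theta\in(-\pi,\pi)$:

$$\rho^2=\frac{\overline{\langle\theta\rangle^2}-\overline{\langle\theta\rangle}^{\,2}}{\overline{\langle\theta^2\rangle}-\overline{\langle\theta\rangle}^{\,2}} .$$

Brackets denote population averages and bars denote time averages. Stationary states have $\rho=0$, and full synchrony has $\rho=1$.

A periodic solution is *linearly stable* if its only Floquet exponent with $\operatorname{Re}\lambda\ge0$ is the trivial one, and that exponent is simple.

### C. Main results

We write

$$\nu_0=i_0/g_0,\qquad D_0=g_0i_0/2,\qquad \varepsilon=(y\,i_0)^{-1/2},\qquad p_2=\pi\varepsilon\nu_0f .$$

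For small $\varepsilon$, class 2 is a small minority firing at a rate close to $1/(\pi\varepsilon)$. Thus $f$ is asymptotically its share of the spikes in the asynchronous state.

**Theorem 1.** Fix $i_0,g_0>0$ and $\rho_*<1$. There are $y$, $p_2$ and $\Delta_*>0$ such that, for each $0<\Delta_0<\Delta_*$ and all large $K$, Eqs. (1)–(4) have a periodic solution with $\rho>\rho_*$ and

$$\sup_t|\nu(t)-\nu_0|=O(K^{-1/2}),\qquad T_K=T_\infty+O(K^{-1/2}). \tag{5}$$

Here $T_K$ is the period and $0<T_\infty<\infty$. For $\Delta_0=0$ the same holds for those large $K$ for which $\sqrt{2i_0}\,K^{1/4}T_\infty/2\pi$ stays a fixed distance away from the integers.

For constant real $A$ and $D>0$, the stationary rate $\Phi(A,D)$ is given by [1]

$$\Phi^{-1}=\sqrt{\pi/D}\int_0^\infty s^{-1/2}e^{-(As+s^3/12)/D}\,ds .$$

It has $\partial_A\Phi>0$ and takes every positive value. Let $\chi(\lambda;A,D)$ be the linear response of the rate to a perturbation $e^{\lambda t}$ of $A$. Define $A_*$ by $\Phi(A_*,D_0)=4\nu_0/5$, and consider the condition

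$$\chi(\lambda;A_*,D_0)\ne0\quad\text{for }\operatorname{Re}\lambda\ge0. \tag{Z}$$

**Theorem 2.** Fix $i_0,g_0>0$ and let $y$ be large.

(a) For $K=\infty$ and $\Delta_0=0$, a pair of eigenvalues of the asynchronous state crosses into the right half-plane as $f$ increases through a value $f_H$. Periodic solutions bifurcate towards $f>f_H$. As $y\to\infty$, $f_H\to1/5$ and the angular frequency is asymptotic to $4\sqrt{y\,i_0/5}$.

(b) Assume (Z). Choose $f-f_H>0$ small, then $\Delta_0>0$ small, then $K$ large. The periodic solution persists, satisfies (5), has $\rho$ bounded away from zero uniformly in $K$, and is linearly stable.

(c) Condition (Z) holds whenever $i_0/g_0^2$ exceeds a universal constant.

The rate modulation in (5) cannot be of smaller order. Write $\operatorname{osc}$ for the maximum minus the minimum over time.

**Theorem 3.** Fix $i_0,g_0,y$ and a bound on $|a|$. For small $\Delta_0\ge0$ and large $K$, every periodic solution obeying that bound satisfies $\operatorname{osc}\nu\ge cK^{-1/2}\operatorname{osc}\langle\theta\rangle$, with $c>0$ independent of $K$.

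## III. Response of a single class

### A. Fokker–Planck formulation

The following estimate is proved in Appendix A.

**Lemma 1.** Let $U(t,s)$ be the evolution operator of (1) with continuous coefficients, restricted to functions of zero mean, and let $n\ge2$.

(i) If $(A,D)$ stays in a compact subset of $\mathbb R\times(0,\infty)$, or in a small complex neighbourhood of it, then $\|U(t,s)\|_{H^n}\le C_ne^{-c(t-s)}$.

(ii) If $A=1$ and $D/\delta$ stays in a compact subset of $(0,\infty)$, then $\|U(t,s)\|_{H^n}\le C_ne^{-c\delta(t-s)}$, uniformly for small $\delta$.

By Duhamel's formula, periodic coefficients determine a unique periodic density. It depends smoothly on the coefficients and on the period, in every Sobolev norm in $\theta$.

*Proof of Theorem 3.* Subtract from $R_j$ the stationary density for the frozen value $a(0)$. The difference has zero mean and is forced by a term of size $O(\operatorname{osc}a)$. Hence $\operatorname{osc}\langle\theta\rangle\le C\operatorname{osc}a=Cg_0\sqrt K\operatorname{osc}\nu$. ∎

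Until the Appendices, $H^k$ denotes Sobolev spaces of periodic functions of *time*, rescaled to a fixed period. Integrating (1) by parts gives

$$\dot m_k=k\,m_{k+1}+kA\,m_{k-1}+k(k-1)D\,m_{k-2},\qquad m_0=1 . \tag{6}$$

For real coefficients, $n_k=\operatorname{Im}m_k/\pi$ is the coefficient of $V^{-k-1}$ in the tail of the voltage density, and $n_1=\nu$. In particular $\ddot\nu=2A\nu+2n_3$. So $A\mapsto\nu$ is a smooth map from $H^1$ to $H^3$, and its derivative is Fredholm of index zero.

Define

$$S[w]=\frac{3\dot w^2}{4w^2}-\frac{\ddot w}{2w},\qquad Q=\frac{3n_2^2-4n_1n_3}{4n_1^4},\qquad Q_1=\frac{3(2n_1n_2n_3-n_1^2n_4-n_2^3)}{n_1^6}.$$

The cases $k=1,2,3$ of (6) yield two exact identities,

$$A=-S[\nu]+Q\nu^2,\qquad \dot Q=-6D/\nu^2+\nu Q_1 . \tag{7}$$

A Lorentzian density has $Q=\pi^2$, and the first identity then reduces to the rate equations of [14].

Both $Q$ and $Q_1$ are invariant under increasing affine changes of $V$. We use one such change. If $A=-S[w]+\beta w^2$ with $w(t)>0$, then the phase density $\tilde R$ of $X=(V-\dot w/2w)/w$ satisfies

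$$\partial_t\tilde R=w\,\mathcal L(\beta,D/w^3)\tilde R,\qquad \nu=2w\tilde R(\pi). \tag{8}$$

### B. Nonlinear response

We pass to *fast units*, in which time is divided by $\varepsilon$ and potentials are multiplied by $\varepsilon$. For $\kappa=\Delta_0=0$ we then have $A_2-A_1=1$ and $D_1=D_2=\delta:=\varepsilon^3D_0$. In terms of the instantaneous spike shares $r_j(t)$, the rates are

$$\nu_1=\varepsilon\nu_0r_1/p_1,\qquad \nu_2=r_2/(\pi f).$$

**Lemma 2.** Let $(r_1,r_2,T,f)$ lie in a small neighbourhood, independent of $\varepsilon$, of $(\frac45,\frac15,\frac{\pi\sqrt5}{2},\frac15)$ in $H^3\times H^3\times\mathbb R^2$. For small $\varepsilon$, these rates are produced by $T$-periodic inputs

$$A_1=-S[r_1]+r_1^2(\alpha+\delta Y_1),\qquad A_2=-S[r_2]+r_2^2(f^{-2}+\delta Y_2), \tag{9}$$

which depend smoothly on $(r_j,T,f)$. The number $\alpha=O(\varepsilon^2)$ is constant in time. As $\varepsilon\to0$, the $Y_j$ converge in $H^1$ to the periodic functions given by

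$$\dot Y_1=6(\bar c\,r_1-r_1^{-2}),\quad \overline{Y_1}=0;\qquad Y_2=\operatorname{Re}\zeta,\quad \dot\zeta=\frac{4i}{f}r_2\zeta-6r_2^{-2}, \tag{10}$$

where $\bar c=\overline{r_1^{-2}}/\overline{r_1}$. These statements hold together with six derivatives in $(r_j,T,f)$.

*Proof for class 1.* Use (8) with $w=\varepsilon u$, where $\bar u=1$, and with $\beta$ near $A_*$. It becomes

$$\partial_t\tilde R=\varepsilon\mathcal L_t\tilde R,\qquad \mathcal L_t=u\,\mathcal L(\beta,D_0/u^3).$$

The time average of $\mathcal L_t$ is $\mathcal L(\beta,D_0\overline{u^{-2}})$. Let $R^{(0)}$ be its stationary density. The periodic function $R^{(0)}+\varepsilon\int_0^t\mathcal L_sR^{(0)}ds$ solves the equation up to $O(\varepsilon^2)$.

Lemma 1(i), applied in the time $\int w\,dt$, bounds the solution operator by $O(1/\varepsilon)$. Hence $\tilde R=R^{(0)}+O(\varepsilon)$. Parameter derivatives obey the same bound, because those of $\varepsilon\mathcal L_t$ are $O(\varepsilon)$. Time derivatives are bounded by the equation itself. Therefore

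$$\nu_1/\varepsilon=u\,\Phi(\beta,D_0\overline{u^{-2}})+O(\varepsilon)\quad\text{in }H^3 .$$

Since $\partial_A\Phi>0$, this can be inverted for $(u,\beta)$ on a fixed neighbourhood.

Let $\alpha$ be the time average of $(\varepsilon\nu_0/p_1)^2Q$, and let $\delta Y_1$ be the remainder. The first identity in (7) gives (9). The quantity $Q_1$ is constant in time up to $O(\varepsilon)$. So the second identity gives $\dot Y_1=-6r_1^{-2}+\text{const}\cdot r_1+O(\varepsilon)$, and periodicity fixes the constant.

*Proof for class 2.* Use (8) with $\beta=1$ and $w$ near 1:

$$(\partial_t+2w\partial_\theta)\tilde R=\delta w^{-2}\mathcal D^2\tilde R .$$

Starting from $R^{(0)}=1/2\pi$, solve $(\partial_t+2w\partial_\theta)R^{(k)}=w^{-2}\mathcal D^2R^{(k-1)}$ for $1\le k\le10$. Each $R^{(k)}$ is a trigonometric polynomial in $\theta$ of zero mean and degree at most $2k$. Periodic solutions exist if $l\int_0^Tw\,dt\notin\pi\mathbb Z$ for $1\le l\le20$. This holds on a fixed neighbourhood, because $\sqrt5/2$ is irrational.

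By Lemma 1(ii), $\tilde R-\sum_{k\le10}\delta^kR^{(k)}=O(\delta^{10})$. Each parameter derivative costs at most one factor $1/\delta$. Thus $\nu_2=w/\pi+O(\delta)$, which can be inverted to give $w=r_2/f+O(\delta)$.

Expanding the tail gives $Q=(\tilde R^2-2\tilde R\tilde R''+3\tilde R'^2)/4\tilde R^4$ at $\theta=\pi$. Hence $Q=\pi^2(1+12\operatorname{Re}z_2)+O(\delta^2)$, where $z_2$ is the second Fourier coefficient of $\delta R^{(1)}$. It satisfies $\dot z_2=4iwz_2-\delta/(2w^2)$. Setting $\zeta=12z_2/(\delta f^2)$ and using (7) completes the proof. ∎

### C. Linear response

Let $A$ and $D$ be real constants. By Lemma 1, $\chi$ is holomorphic for $\operatorname{Re}\lambda>-c$. Linearizing (6) and using $n_2=\dot\nu=0$ gives, in that half-plane, the known high-frequency law [15]

$$\chi=2\nu\lambda^{-2}+O(|\lambda|^{-4}). \tag{11}$$

We also need bounds that are uniform in the noise. Let $F(\lambda)$ be the Laplace transform of the interspike interval distribution.

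**Lemma 3.** Let $A=1$, $D\to0$ and $\operatorname{Re}\lambda\ge0$.

(i) Uniformly on compact sets, together with first derivatives,

$$F\to e^{-\pi\lambda},\qquad (1-F)\chi\to\frac{2(1-e^{-\pi\lambda})}{\pi(\lambda^2+4)} .$$

(ii) For small $D$ and all $|\lambda|\ge3.8$, we have $(\lambda^2+4+12D/\lambda)\chi=2\nu(1+E)$ with $|E|<1$.

*Proof.* The stationary voltage density obeys $(V^2+1)P-DP'=\nu$. By the class 2 expansion with $w=1$, the phase density tends to $1/2\pi$ in $C^1$.

Let $\tau$ be the time to the next spike, and let $\psi(V)=\mathbb E_Ve^{-\lambda\tau}$. Then

$$D\psi''+(V^2+1)\psi'=\lambda\psi,\qquad \psi(-\infty)=F,\quad\psi(+\infty)=1 .$$

Write $[\varphi]=\int\varphi\,\psi'\,dV$. Testing the linearized FPE against $\psi$ gives $(1-F)\chi=[P]$.

The mean of $\tau$ has derivative $-P(-V)/\nu$. By Itô's formula, the variance of the interspike interval is therefore

$$\sigma^2=2D\nu^{-3}\int P(V)P(-V)^2dV\sim3\pi D/4 .$$

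The time $\tau$ converges to $(\pi-\theta)/2$ in probability, and the variance bound gives convergence in $L^1$. Passing to the limit in $[P]=-\int P'\psi\,dV$ proves (i).

For (ii), put $\mathcal M\varphi=D\varphi''-(V^2+1)\varphi'$. If $\varphi$ is smooth on the phase circle, integration by parts gives

$$\lambda[\varphi]=[\mathcal M\varphi]+\lambda\varphi(\infty)(1-F).$$

The stationary equation implies

$$\mathcal MP=2VP,\qquad \mathcal M^2P=(6V^2+2)P-4\nu,\qquad \mathcal M^3P=-4\mathcal MP-12DP+24D(VP)' .$$

The values of $P,\mathcal MP,\mathcal M^2P$ at infinity are $0,0,2\nu$. The identity in (ii) follows, with

$$E=\frac{12D\,[(VP)']}{\nu\lambda(1-F)} .$$

Integrating $(D\partial_V^2+(V^2+1)\partial_V)|\psi|^2\ge2D|\psi'|^2$ against $P$ gives $2D\int P|\psi'|^2\le\nu(1-|F|^2)$. By Cauchy–Schwarz,

$$|E|^2\le\frac{72DI}{\nu|\lambda|^2}\,\frac{1+|F|}{1-|F|},\qquad I=\int\frac{((VP)')^2}{P}\,dV\to\int\frac{\cos^2\theta}{2\pi}\,d\theta=\frac12 .$$

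The passage time of a regular diffusion started at a reflecting endpoint is a sum of independent exponential variables [16]. For such a sum, $|F|^{-2}\ge1+|\lambda|^2\sigma^2$. This inequality survives when the endpoints tend to $\pm\infty$. Hence $(1+|F|)/(1-|F|)\le2+4/(|\lambda|^2\sigma^2)$, and

$$|E|^2\le192/|\lambda|^4+o(1)<1\qquad\text{uniformly for }|\lambda|\ge3.8 .\qquad∎$$

*Proof of Theorem 2(c).* Scaling gives $\Phi(A_*/D_0^{2/3},1)=\frac45\,2^{1/3}(i_0/g_0^2)^{2/3}$. So for large $i_0/g_0^2$ we may rescale to $A=1$ and small $D$. On $|\lambda|\le3.8$, Lemma 3(i) shows that $(1-F)\chi/\lambda$ converges uniformly to a function without zeros. On $|\lambda|\ge3.8$, Lemma 3(ii) excludes zeros. ∎

## IV. Infinite in-degree

In this section $\kappa=\Delta_0=0$, and we use fast units unless stated otherwise.

### A. Emergence of collective oscillations

Equation (4) says that $r_2=r$ and $r_1=1-r$ for a single function $r(t)$. By Lemma 2, the relation $A_2-A_1=1$ becomes

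$$G:=S[r_2]-S[r_1]+1-\frac{r_2^2}{f^2}+\alpha r_1^2-\delta\,(r_2^2Y_2-r_1^2Y_1)=0 . \tag{12}$$

Direct differentiation gives

$$\frac{\dot r\,(S[r_2]-S[r_1])}{r_1^2r_2^2}=-\frac{d}{dt}\,\frac{\dot r^2}{4r_1^3r_2^3}. \tag{13}$$

At $\varepsilon=0$, Eq. (12) is therefore a conservative oscillator. It has a centre at $r=f$, where its linearization is $-[\partial_t^2+4(1-f)]/[2f(1-f)]$. The noise selects among its closed orbits.

For small $\varepsilon$ there is a constant solution $r_{\rm st}=f+O(\varepsilon^2)$, the asynchronous state. Put

$$r=r_{\rm st}+x(\cos\Omega t+r_\perp),\qquad \Omega=2\pi/T,$$

where $r_\perp$ has no first harmonic. We first solve the auxiliary equation

$$G/x=\mu\sin\Omega t \tag{14}$$

for $(r_\perp,\Omega,\mu)$. Its derivative in these unknowns is invertible at $\varepsilon=x=0$, $f=1/5$. So there is a locally unique solution for $(x,f)$ in a fixed neighbourhood of $(0,1/5)$. It converges in $C^5$ as $\varepsilon\to0$.

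Multiply (14) by $\dot r/(r_1r_2)^2$ and integrate over a period. By (13), only the noise terms of $G$ survive, and

$$\mu=-\delta\,c_1\frac{M}{x^2},\qquad M=\oint\Big(\frac{\dot Y_1}{r_2}+\frac{\dot Y_2}{r_1}\Big)dt, \tag{15}$$

where $c_1$ is a smooth positive factor. A shift by half a period shows that $M$ is even in $x$.

As $\varepsilon\to0$, $M/x^2$ converges in $C^3$ to $M^0/x^2$. Here $M^0$ is computed from (10) on the conservative orbits. Appendix B shows that

$$\frac{M^0}{x^2}\Big|_{x=0}=\frac{9T\,(5f-1)}{f^3(1-f)^3(3+f)},\qquad \partial_x^2\frac{M^0}{x^2}\Big|_{x=0,\;f=1/5}<0 . \tag{16}$$

Hence $\mu=0$ along an even curve $f=f(x)$, $|x|\le x_1$, with $f''>0$. The number $x_1>0$ does not depend on $\varepsilon$, and $f_H:=f(0)\to1/5$. Every point of this curve with $x\neq0$ is an exact periodic solution with constant total rate.

*Nondegeneracy.* For $0<x\le x_1$ we have $\partial_x\mu=-f'(x)\,\partial_f\mu\ne0$. At fixed $f$, the linearization of (12) in $(r,T)$ therefore has only time translation in its kernel. The derivatives of the maps $A_j\mapsto\nu_j$ are onto by Lemma 2 and have index zero, so they are invertible. Consequently the linearization of (4) in $(a,T)$, completed by a phase condition, is invertible.

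*Crossing of eigenvalues.* The eigenvalues of the asynchronous state are the zeros of $\chi_{\rm tot}=p_1\chi_1+p_2\chi_2$. The linearization of $G$ has symbol $\Theta=-\varepsilon\nu_0\chi_{\rm tot}/(p_1\chi_1p_2\chi_2)$. At $x=0$, Eq. (14) reads $\Theta(i\Omega(f),f)=-i\mu(f)$. Differentiating at $f_H$, the critical eigenvalue satisfies

$$\operatorname{Re}\frac{d\lambda}{df}=\operatorname{Re}\frac{i\,\partial_f\mu}{\partial_\lambda\Theta}>0, \tag{17}$$

because $\partial_f\mu<0$ and $\partial_\lambda\Theta\to-i\Omega/[f(1-f)]$. Since $\Omega\to4/\sqrt5$, this proves Theorem 2(a).

*Coherence.* In the original units, a neuron of class 1 has

$$V=uX+\frac{\dot u}{2\varepsilon u}, \tag{18}$$

where the dot still refers to fast time. The phase of $X$ has a uniformly bounded density.

Fix $x=x_1$ and let $\varepsilon\to0$. Then $u$ converges in $C^2$ to a multiple of $r_1$ on a closed orbit. On that orbit $\dot r_1$ is positive for half of the period and negative for the other half. So $\theta\to\pi\operatorname{sign}\dot r_1$ in probability at almost every time. Since $p_2\to0$, we obtain $\rho\to1$.

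At $x=0$, Eq. (18) shows that $\partial_x\langle\theta\rangle$ is a nonzero sinusoid of size $1/\varepsilon$, plus bounded terms. So $\rho>0$ also just above onset.

### B. Linear stability

Consider perturbations of $a$ of the form $e^{\lambda t}$ times a periodic function, with $\operatorname{Re}\lambda>-c$ and $|\operatorname{Im}\lambda|\le\Omega$. We extend the norm of $H^k$ by giving the $n$th harmonic the weight $(1+|\lambda+in\Omega|)^k$. The symbol $O_k$ denotes an operator from $H^1$ to $H^{1+k}$ that is bounded uniformly in $\lambda$. By Lemma 1 and the linearized FPE, the response of every moment is $O_1$.

Let $\mathcal T_\kappa(\lambda)$ be the linearization of the left side of (4). The Floquet exponents in this region are the points where $\mathcal T_\kappa(\lambda)$ is not invertible, counted with multiplicity.

We use the operator Rouché theorem [17]. Two holomorphic Fredholm families with $\|\mathcal T^{-1}(\mathcal T'-\mathcal T)\|<1$ on a contour have the same number of such points inside it.

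By (6), $(\partial_t+1)^2\mathcal T_0$ is a positive constant plus $O_1$. So there are no exponents with large real part, and the remaining ones depend continuously on the solution.

**Lemma 4.** Assume (Z), and let $\varepsilon$ be small and $f=f_H$. The only zeros of $\chi_{\rm tot}$ with $\operatorname{Re}\lambda\ge0$ are $\pm i\Omega$, and they are simple.

*Proof.* By (Z) and (11), $|p_1\chi_1|\ge c\varepsilon/(\varepsilon^2+|\lambda|^2)$. By Lemma 3(i), $|p_2\chi_2|\le C\varepsilon$ for $|\lambda|\le1$. This excludes zeros in $|\lambda|\le\eta$, for a small fixed $\eta$.

For $\eta\le|\lambda|\le3.8$, Eq. (11), Cauchy's estimate and Lemma 3(i) give the $C^1$ limit

$$\frac{(1-F)\chi_{\rm tot}}{2\varepsilon\nu_0}\to\frac{1-e^{-\pi\lambda}}{5}\Big(\frac4{\lambda^2}+\frac1{\lambda^2+4}\Big),$$

where $F$ refers to class 2. The limit vanishes only at $\pm4i/\sqrt5$, and these zeros are simple. By $C^1$ convergence, $\chi_{\rm tot}$ has at most one zero, necessarily simple, in a half-disc around each of them. These zeros are $\pm i\Omega$.

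For $|\lambda|\ge3.8$, a zero would require $|1+E|=(4+o(1))\,|1+4/\lambda^2|>2$. This contradicts Lemma 3(ii). ∎

Fix $\varepsilon$. By Lemma 4, for small $x$ only the two Floquet exponents near $\lambda=0$ can have nonnegative real part. We locate them by the exchange-of-stability argument [18].

Eliminate from $\mathcal N=\text{const}$ all harmonics of $a$ except the first, whose amplitude we call $\xi$. By translation invariance the remaining equation has the form

$$\xi\,H(|\xi|^2,\Omega,f)=0,\qquad H(0,\Omega,f)=\chi_{\rm tot}(i\Omega).$$

Let $H_1$ be the derivative in the first argument, and let $\chi'=\chi_{\rm tot}'(i\Omega)$. At a solution with real $\xi$, the same elimination reduces the Floquet problem to the matrix

$$\xi^2\begin{pmatrix}H_1&H_1\\ H_1^*&H_1^*\end{pmatrix}+\lambda\begin{pmatrix}\chi'&0\\0&\chi'^*\end{pmatrix}+O\big(|\lambda|(|\xi|+|\lambda|)\big).$$

Its determinant vanishes at $\lambda=0$ and at $\lambda=-2\xi^2\operatorname{Re}(H_1/\chi')+o(\xi^2)$. Differentiating $H=0$ along the branch gives

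$$\operatorname{Re}\frac{H_1}{\chi'}=\frac{df}{d(\xi^2)}\,\operatorname{Re}\frac{d\lambda}{df}>0,$$

by (17) and $f''>0$. Under (Z), the cycles are therefore linearly stable for small $x\ne0$.

## V. Finite in-degree

We return to the original units and fix one of the cycles with $0<x\le x_1$. By nondegeneracy it continues to small $\Delta_0>0$ at $\kappa=0$. Its coherence varies continuously, and linear stability, if present, is preserved. Call this solution $(a_\infty,T_\infty)$.

The function $a_\infty$ is smooth. Indeed, $\ddot{\mathcal N}=0$ and (6) express it as a combination of moments, which have one more time derivative than $a_\infty$.

The passage to $\kappa>0$ is singular. It introduces a fast mode of angular frequency about $\sqrt{2i_0}\,K^{1/4}$, the one underlying the COs of [1]. This mode can resonate with high harmonics of $a_\infty$. We isolate it by setting $b=g_0\Delta_0/\pi$ and

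$$s_\kappa(z)=\frac{q_\kappa(z)}{(z+b)^2},\qquad q_\kappa(z)=\kappa z(z+b)+2i_0 .$$

As an operator, $s_\kappa$ means $s_\kappa(\partial_t)$.

*Step 1: structure of the equation.* The case $k=1$ of (6) gives

$$\pi\dot{\mathcal N}=\sum_jp_j\operatorname{Im}m_2+\Delta_0(i_0-\kappa a). \tag{19}$$

Hence (4) takes the form

$$(s_\kappa-s_0)a+\mathcal G(a,T,\kappa)=0, \tag{20}$$

where $\mathcal G=g_0\mathcal N-i_0+\kappa b(\partial_t+b)^{-1}a$ is a smooth map from $H^1\times\mathbb R^2$ to $H^3$.

*Step 2: high frequencies at $\kappa=0$.* Perturb $a_\infty$ by $h$, and mark first variations by a hat. From (6),

$$\pi\,\partial_t^2\hat{\mathcal N}=2\pi\nu_0h+2\sum_jp_j\operatorname{Im}(\hat m_3+A_j\hat m_1),$$

$$\partial_t(\hat m_3+A_j\hat m_1)=(3m_2+A_j)h+O_1h .$$

By (19), $\sum_jp_j\operatorname{Im}m_2=-\Delta_0i_0$, while $\operatorname{Im}A_j=\Delta_0i_0$. Therefore $g_0\partial_t^3\hat{\mathcal N}=2i_0(\partial_t-2b)h+O_1h$, that is,

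$$\mathcal T_0=s_0+O_4 . \tag{21}$$

The two leading coefficients are constant in time because the total rate is constant.

*Step 3: bounds on $s_\kappa^{-1}$.* For small $\kappa$, the roots of $q_\kappa$ have real part $-b/2$ and imaginary parts of order $\pm\kappa^{-1/2}$. For $\operatorname{Re}z\ge-b/4$ this gives $|q_\kappa|\ge c\kappa(|z|+\kappa^{-1/2})$. Also $|q_\kappa|\ge i_0$ for $|z|\le c\kappa^{-1/2}$. Together,

$$|q_\kappa(z)|\ge c\max\{\kappa|z|,\ \kappa^{1/2},\ (1+|z|)^{-1}\}. \tag{22}$$

As a map into $H^1$, the operator $s_\kappa^{-1}$ thus has norm $O(\kappa^{-1})$ on $H^2$, $O(\kappa^{-1/2})$ on $H^3$ and $O(1)$ on $H^4$. On $H^5$ it converges in norm to $s_0^{-1}$.

*Step 4: existence.* Multiply (20) by $s_\kappa^{-1}$, evaluated at the fixed period $T_\infty$, and add a phase condition. The resulting equation in $H^1\times\mathbb R$ has three properties.

- Its residual at $(a_\infty,T_\infty)$ is $O(\kappa)$, since the residual of (20) is $O(\kappa)$ in every $H^k$.
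- Its derivative at that point converges in norm to the invertible derivative at $\kappa=0$. For the $a$-derivative this follows from (21) and Step 3. For the $T$-derivative it follows from the smoothness of $a_\infty$.
- Its second derivatives are $O(\kappa^{-1/2})$ on a fixed neighbourhood.

Since $\kappa\cdot\kappa^{-1/2}\to0$, the Newton–Kantorovich theorem gives a solution with

$$\|a_K-a_\infty\|_{H^1}+|T_K-T_\infty|=O(\kappa).$$

As $\nu=\nu_0-\kappa a_K/g_0$, this proves (5). The densities converge, and so does $\rho$.

For $\Delta_0=0$, use instead $q_\kappa=\kappa(z^2-1)+2i_0$ and $s_\kappa=q_\kappa/(z^2-1)$ at the harmonics $z=2\pi in/T_\infty$. The nonresonance condition gives (22) at these points, and the argument is unchanged. Taking $x=x_1$ and $\varepsilon$ small proves Theorem 1. ∎

*Step 5: stability.* Let $\Delta_0>0$. Linearizing (20) at $(a_K,T_K)$, with time rescaled to the period $T_\infty$, gives

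$$\mathcal T_\kappa-s_\kappa=(\mathcal T_0-s_0)+\kappa O_2+\kappa^2O_1 .$$

By (21) and Step 3, $s_\kappa^{-1}\mathcal T_\kappa\to s_0^{-1}\mathcal T_0$ in norm, uniformly for $\operatorname{Re}\lambda\ge-c'$ with some $c'>0$.

Suppose the limiting cycle is linearly stable. Then the limit operator has a uniformly bounded inverse on $\operatorname{Re}\lambda\ge0$, outside a small disc around the trivial exponent. The same holds for small $\kappa$. By the Rouché theorem the disc contains exactly one exponent, which must be the trivial one. With Section IV B, this proves Theorem 2(b). ∎

## VI. Conclusions

In the mean field of [1], balance places no upper bound below one on the coherence of the membrane potentials. Two in-degree classes suffice to sustain a rhythm whose frequency stays finite and whose trace in the population rate has the smallest possible order, $K^{-1/2}$.

The mechanism is a competition between the two terms of $M$. The majority is modulated far faster than it fires, and its noise feeds the oscillation. The noise of the minority damps it. The two effects cancel when the minority emits one fifth of the spikes.

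Several questions remain open. We proved stability only near onset, and not for the solutions with $\rho$ close to one. We verified (Z) only for large $i_0/g_0^2$, where firing is mean-driven and fairly regular. The thresholds on $y$, $\Delta_0$ and $K$ are not explicit, and other attractors may coexist with our cycles. Finally, all the results concern the mean-field equations, whose derivation from the spiking network we have not addressed.

## Appendix A: Proof of Lemma 1

Here Sobolev norms refer to $\theta$, and we put $\delta=1$ in case (i). Let $\varphi$ solve (1) with zero mean, and let $g=\partial_\theta^n\varphi$. Then

$$\partial_tg=-2g'+D(Z^2g')'+\delta\Big(\tilde c\,Zg'+\sum_{k\le n}\tilde c_k\partial_\theta^k\varphi\Big)$$

with bounded coefficients $\tilde c,\tilde c_k$. For the weight $W=e^{\delta\Lambda\sin\theta}$, integration by parts and Young's inequality give

$$\frac1\delta\frac{d}{dt}\int W|g|^2\le\int W\big[(2\Lambda\cos\theta+C+C\Lambda^2Z^2)|g|^2-cZ^2|g'|^2\big]+C_\Lambda\|\varphi\|_{H^{n-1}}^2,$$

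where $C$ does not depend on $\Lambda$.

Fix $\Lambda$ so that the coefficient of $|g|^2$ is below $-2$ near $\theta=\pi$. Away from $\pi$, the function $Z$ is bounded below. Interpolation therefore absorbs the remaining terms, up to a multiple of $\|\varphi\|_{L^1}^2$. Hence

$$\|\varphi(t)\|_{H^n}^2\le Ce^{-\delta t}\|\varphi(0)\|_{H^n}^2+C\delta\int_0^te^{-\delta(t-s)}\|\varphi(s)\|_{L^1}^2\,ds. \tag{A1}$$

The same estimates give well-posedness, by vanishing viscosity.

It suffices to find a fixed $t_0$ with $\|U(s+t_0/\delta,s)\|_{H^2}\le1/2$ for all $s$. Exponential decay in $H^2$ then follows, and (A1) extends it to every $n$.

*Case (i).* For real coefficients, the phase crosses $\theta=\pi$ at speed 2, and its diffusion is nondegenerate on compact arcs avoiding that point. Fundamental solutions of uniformly parabolic equations with bounded coefficients obey Gaussian lower bounds [19]. So after a fixed time, all transition laws dominate a common positive measure. By Doeblin's argument, $\|\varphi\|_{L^1}$ decays at a uniform exponential rate. Then (A1) gives a $t_0$ with norm at most $1/4$.

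By Duhamel's formula, small imaginary parts in the coefficients change $\varphi(s)$, $s\le t_0$, by a small amount in $L^2$. This holds uniformly on the unit ball of $H^2$. So (A1) still gives norm at most $1/2$.

*Case (ii).* Take any sequence $\delta\to0$, with admissible coefficients and initial data in the unit ball of $H^2$. The $L^1$ norm does not increase, so (A1) bounds the solutions in $H^2$.

In the variables $(\theta-2t,\delta t)$ they are uniformly Lipschitz in time with values in $L^2$. A subsequence therefore converges in $H^1$, locally uniformly in time. The limit solves

$$\partial_t\varphi=(d\,\varphi'+d'\varphi/2)',$$

where $d$ is a weak limit of $Z^2D/\delta$. The function $d$ has bounded phase derivatives and satisfies $d\ge\frac32\inf D/\delta$, because $Z^2$ has mean $3/2$.

The limit equation is thus uniformly parabolic, and its zero-mean solutions decay in $L^1$ at a uniform rate. With (A1), this gives the required $t_0$ for all small $\delta$. ∎

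## Appendix B: Proof of Eq. (16)

On a conservative orbit, introduce the times $ds_j=r_j\,dt$, with periods $L_j$. Let $[\cdot]^{(j)}_n$ be the $n$th cosine coefficient in $s_j$, with the origin at a turning point. Equations (10) become

$$\frac{dY_1}{ds_1}=6(\bar c-r_1^{-3}),\qquad \frac{d^2Y_2}{ds_2^2}+\frac{16}{f^2}Y_2=-6\frac{d}{ds_2}r_2^{-3}.$$

By Parseval's identity,

$$M^0=-3L_1\sum_{n\ge1}[r_1^{-3}]^{(1)}_n[r_2^{-1}]^{(1)}_n+3L_2\sum_{n\ge1}h_n[r_2^{-3}]^{(2)}_n[r_1^{-1}]^{(2)}_n, \tag{B1}$$

$$h_n=\frac{n^2}{(2L_2/\pi f)^2-n^2}.$$

At zero amplitude, $L_1=(1-f)T$, $L_2=fT$ and $(2L_2/\pi f)^2=4/(1-f)$. So

$$\frac{M^0}{x^2}\Big|_{x=0}=\frac{9T}{f^2(1-f)^3}-\frac{9T}{f^3(1-f)(3+f)},$$

which is the first formula in (16).

Now let $f=1/5$ and write $r_1/r_2=4e^\ell$. By (13), the conserved energy is $\dot r^2/(4r_1^3r_2^3)+5\eta^2$, where

$$5\eta^2=4e^\ell+2\ell+6e^{-\ell}-10,\qquad \ell=\eta+\frac{\eta^2}{30}-\frac{7\eta^3}{180}+\dots$$

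Parametrize an orbit by $\eta=\eta_0\cos\phi$. Up to factors independent of $\eta_0$,

$$ds_{1,2}\propto e^{\pm\ell/2}\frac{d\ell}{d\eta}\,d\phi=(1+\gamma_1\eta+\gamma_2\eta^2+\dots)\,d\phi .$$

Thus $L_j\propto1+\gamma_2\eta_0^2/2+\dots$, and

$$2\pi s_j/L_j=\phi+\gamma_1\eta_0\sin\phi+\tfrac14\gamma_2\eta_0^2\sin2\phi+O(\eta_0^3).$$

For a function $\eta+B_2\eta^2+B_3\eta^3+\dots$, integration by parts gives the first two cosine coefficients:

$$\eta_0+\Big(\frac{\gamma_2-3\gamma_1^2}{8}+\frac{\gamma_1B_2}{2}+\frac{3B_3}{4}\Big)\eta_0^3+O(\eta_0^5),\qquad \frac{B_2-\gamma_1}{2}\,\eta_0^2+O(\eta_0^4).$$

Up to additive and multiplicative constants, the four functions in (B1) have this form, with the following data.

| function | time | $\gamma_1$ | $\gamma_2$ | $B_2$ | $B_3$ |
|---|---|---|---|---|---|
| $r_1^{-3}$ | $s_1$ | $17/30$ | $7/120$ | $-2/3$ | $53/180$ |
| $r_2^{-1}$ | $s_1$ | $17/30$ | $7/120$ | $8/15$ | $29/180$ |
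| $r_2^{-3}$ | $s_2$ | $-13/30$ | $-1/24$ | $4/3$ | $221/180$ |
| $r_1^{-1}$ | $s_2$ | $-13/30$ | $-1/24$ | $-7/15$ | $17/180$ |

Moreover $h_1=\frac14(1+\frac5{96}\eta_0^2)+O(\eta_0^4)$ and $h_2=4+O(\eta_0^2)$. Harmonics $n\ge3$ contribute $O(\eta_0^6)$. The leading terms of the two sums in (B1) cancel at $f=1/5$. So, with a constant $C>0$,

$$M^0=C\eta_0^2\Big[\Big(1+\frac{281}{2400}\eta_0^2\Big)-\Big(1+\frac{269}{600}\eta_0^2\Big)\Big]+O(\eta_0^6)=-\frac{53}{160}\,C\eta_0^4+O(\eta_0^6).$$

Since $\eta_0$ is proportional to $|x|$ at leading order, the second statement in (16) follows. ∎

## References

[1] M. di Volo, M. Segneri, D. S. Goldobin, A. Politi and A. Torcini, Chaos **32**, 023120 (2022); arXiv:2110.09439.

[2] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[3] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[4] M. di Volo and A. Torcini, Phys. Rev. Lett. **121**, 128301 (2018).

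[5] H. Bi, M. di Volo and A. Torcini, arXiv:2108.13666.

[6] C. R. Laing, arXiv:2104.14666.

[7] D. S. Goldobin, M. di Volo and A. Torcini, arXiv:2311.06159; D. S. Goldobin, M. V. Ageeva, M. di Volo, F. Tixidre and A. Torcini, arXiv:2505.22373.

[8] E. Ullner, A. Politi and A. Torcini, arXiv:1711.01096.

[9] Y. Feld, A. K. Hartmann and A. Torcini, arXiv:2402.06548.

[10] V. Pyragas and K. Pyragas, arXiv:2107.03150.

[11] A. Isidori, *Nonlinear Control Systems*, 3rd ed. (Springer, 1995).

[12] S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Chaos **19**, 043104 (2009).

[13] D. S. Goldobin, M. di Volo and A. Torcini, Phys. Rev. Lett. **127**, 038301 (2021).

[14] E. Montbrió, D. Pazó and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[15] N. Fourcaud-Trocmé, D. Hansel, C. van Vreeswijk and N. Brunel, J. Neurosci. **23**, 11628 (2003).

[16] J. T. Kent, Z. Wahrsch. Verw. Gebiete **52**, 309 (1980).

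[17] I. C. Gohberg and E. I. Sigal, Math. USSR Sb. **13**, 603 (1971).

[18] M. G. Crandall and P. H. Rabinowitz, Arch. Ration. Mech. Anal. **67**, 53 (1977).

[19] D. G. Aronson, Ann. Scuola Norm. Sup. Pisa **22**, 607 (1968).
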